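# ReLU-Sine-Exponential Networks of Sublogarithmic Size Approximate the Hölder Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiao, Lai, Lu, Wang, Yang and Yang showed that ReLU-sine-$2^x$ networks of size $\mathcal O(d\log(d/\epsilon))$ approximate every Hölder function on $[0,1]^d$ to accuracy $\epsilon$ in $L^p$. We show that, among feedforward networks with skip connections, this size is optimal in neither $\epsilon$ nor $d$. Size
$$\mathcal O\Big(d\log d+\frac{d\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big)$$
suffices, even in the uniform norm. The error of networks of size $n$ therefore decays at least as fast as $n^{-cn/d}$, which is faster than any exponential. In $L^p$ with $p<\infty$ we obtain a smaller bound, which is linear in $d$ for fixed $\epsilon$, and this order in $d$ is optimal. We also prove that networks which compute an exact label of the grid cell containing the input, as the earlier one does, cannot have sublogarithmic size.

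## 1. Introduction

A basic problem in the theory of deep learning is to find how large a network must be to approximate a given function class. For ReLU networks and Lipschitz functions on $[0,1]^d$, the size is a power of $1/\epsilon$ with exponent proportional to $d$ [11]. A periodic activation changes this completely. Yarotsky and Zhevnerchuk [13] reached size $\mathcal O(\log^2(1/\epsilon))$ with ReLU and sine. Jiao et al. [7] reached $\mathcal O(d\log(d/\epsilon))$ with ReLU, sine and $2^x$.

There are good reasons to expect the logarithm to be optimal. The network of [7] finds which of $N^d$ cubes contains the input, and then reads the function value from the digits of its weights. Reading digits is very unstable, so the label of the cube must be exact, or accurate to about $N^d$ binary places. Exact labels require $d\log_2N$ ReLU neurons (Proposition 4.1). Approximate labels can be refined by a Newton-type iteration, but $N^d$ correct places again take on the order of $d\log N$ steps. In this paper we show that the logarithm can nevertheless be beaten with the same activations.

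### 1.1. Main Contributions

The size $\mathcal S(\Phi)$ of a network counts all its neurons and all its nonzero parameters. Our results are as follows.

- For every continuous $f$ on $[0,1]^d$ and every $N\ge16$, there is a ReLU-sine-$2^x$ network with
$$\|f-\Phi\|_{L^\infty}\le2\,\omega_f\Big(\frac{\sqrt d}{N}\Big),\qquad \mathcal S(\Phi)=\mathcal O\Big(d\log d+\frac{d\log N}{\log\log N}\Big);$$
see Theorem 3.7. On the Hölder class of order $\alpha$ and constant $\mu$, size $\mathcal O(dk)$ gives error $2\mu d^{\alpha/2}k^{-\alpha k}$ for $k\ge\max\{3,\log d\}$ (Corollary 3.8). The best earlier rates are exponential in $k$.

- For Hölder functions and $p\in[1,\infty)$, accuracy $\epsilon$ in $L^p$ is reached with
$$\mathcal S(\Phi)=\mathcal O\Big(d\log\log\frac1\epsilon+\frac{d\log(1/\epsilon)}{\log(d\log(1/\epsilon))}\Big);$$
see Corollary 3.9. For fixed small $\epsilon$ the optimal size is thus $\Theta(d)$, by Proposition 4.2.

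- The main tool is a network of size $\mathcal O(\log N/\log\log N)$ that gives distinct integer labels to $N$ intervals, with error far below $2^{-N}$ (Theorem 3.4). Thus $\mathcal O(n)$ neurons produce $n!$ nearly flat steps, although $n$ neurons produce exactly flat steps at no more than $2^n$ heights.

### 1.2. Related Works

The closest work is [7], which builds on the floor-exponential networks of Shen, Yang and Zhang [10]. Zhang, Zhao, Zhong and Zhou [16] and Zhang, Shen and Xu [14] later obtained $L^p$ approximation with $\mathcal O(d\log(d/\epsilon))$ neurons using only ReLU and sine. To our knowledge, no bound of order $o(\log(1/\epsilon))$ was known for ReLU, sine and $2^x$, with or without skip connections.

Networks of size independent of $\epsilon$ exist for other activations, such as the floor function, the pair $\{\sin,\arcsin\}$, or a function containing a triangle wave [3, 4, 12, 15]. These activations give an exact staircase with arbitrarily many steps at constant cost. Proposition 4.1 rules this out in our setting.

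Several of our tools are known. Lemma 3.1 uses a variant of the error-contracting map of [6]. Lemma 3.2 is a stable form of the sine bit extraction in [2, Lemma 7.2] and [7]. The common denominator in Lemma 3.3 comes from Montgomery's simultaneous inversion [9]. The interpolation in Theorem 3.7 uses Freudenthal's triangulation [5]. The Chinese remainder theorem is used in [4] to store function values, while here it separates parallel computations. The new ingredients are the storage of the cell index in *orderings* of neuron values, and a method of reading these orderings at constant cost per element.

Section 2 fixes the notation. Section 3 contains the construction, Section 4 the lower bounds, and Section 5 some open questions.

## 2. Notations

Logarithms are to base 2. Constants in $\mathcal O(\cdot)$ are absolute unless stated otherwise. For $f\in C([0,1]^d)$, let $\omega_f(r)=\sup_{\|\mathbf x-\mathbf y\|_2\le r}|f(\mathbf x)-f(\mathbf y)|$. For $\mu>0$ and $\alpha\in(0,1]$, the class $\mathcal H^\alpha_\mu([0,1]^d)$ consists of all $f$ with $\omega_f(r)\le\mu r^\alpha$ for every $r$. Cutting a segment into $N$ equal parts gives
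$$\max f-\min f\le N\omega_f(\sqrt d/N).\tag{2.1}$$
We write $\operatorname{clip}(u)=\mathrm{ReLU}(u)-\mathrm{ReLU}(u-1)$.

We use the general feedforward model of [2, 11, 12].

**Definition 2.1.** A *ReLU-sine-$2^x$ network* is a finite sequence of neurons. Each neuron applies one of the three activations to an affine function of the inputs and the earlier neurons. The output $\Phi$ is an affine function of the inputs and the neurons. The *size* $\mathcal S(\Phi)$ is the number of neurons plus the number of nonzero weights and biases.

It is convenient to describe networks as programs.

**Definition 2.2.** A *circuit of length $\ell$* is a sequence of $\ell$ operations of the forms
$$au+bv+c,\qquad uv,\qquad \sin u,\qquad 2^u,\qquad \mathrm{ReLU}(u),$$
where $a,b,c$ are real constants and $u,v$ are inputs or earlier results. Its output is the last result. Division is not allowed.

**Lemma 2.3.** *On any compact set, a circuit of length $\ell$ is a uniform limit of networks of size $\mathcal O(\ell)$. These networks need only the activations sine and $2^x$.*

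*Proof.* The argument is standard; compare [12, Lemma 3]. As $\eta\downarrow0$,
$$\frac{\sin(\eta u)}{\eta}\to u,\qquad \frac{\cos(\eta(u-v))-\cos(\eta(u+v))}{2\eta^2}\to uv,\qquad u\cdot2^{-2^{-u/\eta}}\to\mathrm{ReLU}(u),$$
uniformly on bounded sets. The product in the third formula is approximated by the second. So each operation is a locally uniform limit of networks of bounded size whose output is a linear combination of at most two neurons. All operations are continuous, so substituting sufficiently accurate replacements approximates the whole circuit. ∎

## 3. Construction of network

We begin with three lemmas. The first improves an approximation of an integer, the second reads a value from a table, and the third performs many divisions at once.

**Lemma 3.1.** *Let $\psi(y)=y-\frac1{2\pi}\sin(2\pi y)$ and $q\in\mathbb Z$.*

*(a) For $P\ge2$, $\mathcal O(\log P)$ iterations of $\psi$ bring every $y$ with $|y-q|\le1/3$ within $2^{-P}$ of $q$.*

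*(b) For $P\ge3$ and $A\ge2$, $\lceil\log A\rceil$ iterations bring every $y$ with $|y-q|\le2^{-P}$ within $2^{-AP}$ of $q$.*

*Proof.* By Taylor's formula, $|\psi(q+\delta)-q|\le7|\delta|^3$. Two iterations therefore reduce an error of at most $1/3$ to at most $1/8$. For $|\delta|\le1/8$ we have $7|\delta|^3\le\delta^2$. ∎

For an integer $K\ge2$ and a real $P\ge1$, define
$$c_K(y)=\frac{K^2}4\Big(1+\cos\frac{2\pi(y+1/4)}K\Big),\qquad h_{K,P}(y)=2^{(P+4)c_K(y)}.$$
The function $h_{K,P}$ costs $\mathcal O(1)$ operations, and $1\le h_{K,P}\le2^{3K^2P}$.

**Lemma 3.2.** *Let $P\ge1$.*

*(a) Let $R\ge1$, let $G\subset[0,R]$ be a set whose points are at least $1$ apart, and let $T:G\to[-1,1]$. There is $w\in[0,8]$ such that*
$$\big|\sin\big(w2^{(P+4)y}\big)-T(g)\big|\le2^{-P}\quad\text{whenever }g\in G,\ |y-g|\le2^{-20RP}.$$

*(b) Let $T:\mathbb Z\to[-1,1]$ have period $K\ge2$. There is $w\in[0,8]$ such that*
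$$\big|\sin\big(w\,h_{K,P}(y)\big)-T(q)\big|\le2^{-P}\quad\text{whenever }q\in\mathbb Z,\ |y-q|\le2^{-11K^2P}.$$

*Proof.* (a) Put $\lambda=P+4$ and list $G$ as $g_1<g_2<\cdots$. Choose $\theta_1,\theta_2,\ldots\in[0,2\pi)$ in turn so that $w_i=\sum_{k\le i}\theta_k2^{-\lambda g_k}$ satisfies $\sin(w_i2^{\lambda g_i})=T(g_i)$. Let $w$ be the last $w_i$. Then $0\le w\le2\pi/(1-2^{-\lambda})<8$, and
$$0\le(w-w_i)2^{\lambda g_i}\le\frac{2\pi}{2^\lambda-1}\le2^{-P-1}.$$
For $y\le R+1$, the derivative of $\sin(w2^{\lambda y})$ is at most $8\lambda2^{\lambda(R+1)}\le2^{18RP}$ in absolute value. Moving from $g_i$ to $y$ therefore adds an error of at most $2^{-2RP}\le2^{-P-1}$.

(b) Since $|\sin\pi u|\ge2\operatorname{dist}(u,\mathbb Z)$, integers $q\not\equiv q'\pmod K$ satisfy
$$|c_K(q)-c_K(q')|=\frac{K^2}2\Big|\sin\frac{\pi(q+q'+1/2)}K\,\sin\frac{\pi(q-q')}K\Big|\ge\frac{K^2}2\cdot\frac1K\cdot\frac2K=1.$$
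Apply (a) with $G=c_K(\mathbb Z)$ and $R=K^2/2$, and use $|c_K'|\le2K\le2^{K^2P}$. ∎

The next lemma computes a weighted sum of $s$ quotients $v_a/u_a$, each close to a small integer. Its cost does not depend on the precision $P$. The idea is to give the quotients a common denominator $m$ and move them into exponents. The factor $m$ then changes only the base of a positional expansion, and the circuit can compute that base.

**Lemma 3.3.** *Let $s,L\ge2$ and $W_1,\dots,W_s\ge0$ be integers. Suppose that*
$$P\ge L,\qquad P\ge\sum_aW_a,\qquad 3P^2\le2^{P/(16L)}.\tag{3.1}$$
*There is a circuit of length $\mathcal O(s+L\log L)$, with inputs $(u_a,v_a)_{a\le s}$, that has the following property. Whenever $j_1,\dots,j_s\in\{1,\dots,L\}$ and*
$$2^{-1/s}\le u_a\le2^{1/s},\qquad|v_a-j_au_a|\le2^{-P}\qquad(1\le a\le s),\tag{3.2}$$
*its output is within $2^{-P}$ of $\sum_aW_aj_a$.*

*Proof.* Using prefix and suffix products, compute in $\mathcal O(s)$ operations
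$$m=\prod_bu_b,\qquad \tilde v_a=v_a\prod_{b\ne a}u_b\quad(1\le a\le s).$$
By (3.2), $m\in[\frac12,2]$, $\tilde v_a>0$ and $|\tilde v_a-j_am|\le2^{1-P}$. Put $\Lambda=P/(4L)$ and $\beta=2^{-\Lambda m}$. Then
$$\beta\le2^{-P/(8L)},\qquad\beta^{-L}\le2^{P/2}.$$
Compute $\beta^{-1}=2^{\Lambda m}$ and $X=\sum_aW_a2^{-\Lambda\tilde v_a}$.

Consider the integers $D_j=\sum_{a:\,j_a=j}W_a$. The function $2^{-\Lambda u}$ is $\Lambda$-Lipschitz on $[0,\infty)$, so
$$\Big|X-\sum_{j=1}^LD_j\beta^j\Big|\le P\Lambda2^{1-P}\le P^22^{-P}.$$
We read the digits $D_j$ one by one. Set $X_1=\beta^{-1}X$. For $j=1,\dots,L$, obtain $\hat D_j$ from $X_j$ by $\lceil\log(32L)\rceil$ iterations of $\psi$, and set $X_{j+1}=\beta^{-1}(X_j-\hat D_j)$. This costs $\mathcal O(L\log L)$ operations.

We claim that $|\hat D_j-D_j|\le2^{-2P}$. Assume this for all smaller indices. Since $X_j=\beta^{-j}\big(X-\sum_{i<j}\hat D_i\beta^i\big)$,
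$$\begin{aligned}|X_j-D_j|&\le\sum_{i>j}D_i\beta^{i-j}+\beta^{-L}\big(P^22^{-P}+L2^{-2P}\big)\\&\le3P^22^{-P/(8L)}\le2^{-P/(16L)}.\end{aligned}$$
By (3.1), $P/(16L)\ge3$. Lemma 3.1(b) with $A=32L$ now proves the claim.

The circuit outputs $\sum_jj\hat D_j$. This is within $L^22^{-2P}\le2^{-P}$ of $\sum_jjD_j=\sum_aW_aj_a$. ∎

We can now state the central result.

**Theorem 3.4.** *For every integer $N\ge16$ there is an injective map $\kappa:\{0,\dots,N-1\}\to\mathbb Z_{\ge0}$, with values at most $2^{\mathcal O(\log^2N)}$, that has the following property. For every $P\ge4$ there is a circuit $E$ of length*
$$\mathcal O\Big(\frac{\log N}{\log\log N}+\log\log P\Big)$$
*such that*
$$|E(y)-\kappa(q)|\le2^{-P}\quad\text{whenever }q\in\{0,\dots,N-1\},\ |y-q|\le\tfrac13.$$

We first describe the idea. We split $q$ into about $\sqrt{\log N}$ residues. Each residue is stored as the ordering of $L$ positive numbers $z_1,\dots,z_L$ of very different magnitudes. Such a list costs $\mathcal O(L)$ operations, but its ordering holds about $L\log L$ bits.

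The quotient $\sum_jjz_j/\sum_jz_j$ is extremely close to the index of the largest term. Given that index, we recompute the term at constant cost, subtract it from both sums, and repeat. Each step needs a division, so we process all the lists together and let Lemma 3.3 supply the divisions. On average, a constant number of operations then yields about $\log L$ bits.

*Proof.* **Step 1: the labels.** Let $s=\max\{9,\lceil\sqrt{\log N}\rceil\}$, and let $L$ be the least integer with $L!\ge4^s$. Since $s!\ge4^s$, we have $2\le L\le s$. Since $(L-1)!<4^s$, we also have
$$L\log L=\mathcal O(s),\qquad sL=\mathcal O\Big(\frac{s^2}{\log s}\Big)=\mathcal O\Big(\frac{\log N}{\log\log N}\Big).\tag{3.3}$$

By Bertrand's postulate, choose primes $K_a\in(2^{s+a-1},2^{s+a})$ for $a=1,\dots,s$. Then $L<K_a<4^s$ and $N\le\prod_aK_a\le2^{2s^2}$. By the Chinese remainder theorem, choose integers $0\le W_a<2^{2s^2}$ with $W_a\equiv1\pmod{K_a}$ and $W_a\equiv0\pmod{K_b}$ for $b\ne a$.

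As $K_a\le L!$, we can assign distinct permutations of $\{1,\dots,L\}$ to the residue classes modulo $K_a$. Let $\sigma_{a,q}$ be the permutation assigned to the class of $q$. Define
$$j_{a,t}=\sigma_{a,q}^{-1}(t),\qquad Q_t=\sum_{a=1}^sW_aj_{a,t},\qquad\kappa(q)=\sum_{t=1}^L2^{3s^2(t-1)}Q_t.$$
We have $0\le Q_t<2^{3s^2}$ and
$$Q_t\equiv j_{a,t}\pmod{K_a}.\tag{3.4}$$
So $\kappa(q)$ determines every $Q_t$, hence every $\sigma_{a,q}$, hence $q$ modulo every $K_a$, and hence $q$. Also $\kappa(q)<2^{3s^3}$.

We may assume $P\ge2^{3s^2}$, since enlarging $P$ to this value adds only $\mathcal O(\log s)$ to $\log\log P$. Then $P\ge2^{243}$, $L\le s\le\log P$ and $16^s\le\sqrt P$. It follows that (3.1) holds and that
$$6\cdot16^s\log P\le P,\qquad9s^2\le P,\qquad2PL\le2^P.\tag{3.5}$$
From now on fix $q$ and an input $y$ with $|y-q|\le1/3$. The constants of the circuit will not depend on either.

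**Step 2: building the lists.** Put $P_0=2\log P$. By Lemma 3.1(a), $\mathcal O(s+\log\log P)$ operations give $\tilde y$ with $|\tilde y-q|\le2^{-11\cdot16^sP_0}$. Compute $h_a=h_{K_a,P_0}(\tilde y)$ for each $a$. By (3.5), $1\le h_a\le2^P$.

Apply Lemma 3.2(b) to the table $q\mapsto\sigma_{a,q}(j)/L$. It gives constants $w_{a,j}\in[0,8]$ with
$$|\sin(w_{a,j}h_a)-\sigma_{a,q}(j)/L|\le P^{-2}.$$
Define
$$Z(w,h)=2^{-2PL\sin(wh)},\qquad z_{a,j}=Z(w_{a,j},h_a).$$
Since $2L/P\le1/(2s)$,
$$2^{-1/(2s)}\le2^{2P\sigma_{a,q}(j)}z_{a,j}\le2^{1/(2s)}.\tag{3.6}$$
In particular $0<z_{a,j}\le1$. For all real $w$ we also have
$$|\partial_wZ(w,h_a)|\le2PL\cdot2^P\cdot2^{2PL}\le2^{3PL}.\tag{3.7}$$
Compute the numbers $z_{a,j}$ and the sums $U_a^{(1)}=\sum_jz_{a,j}$ and $V_a^{(1)}=\sum_jjz_{a,j}$. This takes $\mathcal O(sL)$ operations.

The circuit now runs $L$ rounds, each consisting of Steps 3 and 4. At the start of round $t$ it holds numbers $U_a^{(t)},V_a^{(t)}$ such that
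$$\Big|U_a^{(t)}-\sum_{r\ge t}z_{a,j_{a,r}}\Big|\le(t-1)2^{-4PL},\qquad\Big|V_a^{(t)}-\sum_{r\ge t}j_{a,r}z_{a,j_{a,r}}\Big|\le(t-1)2^{-4PL}.\tag{3.8}$$
This is true for $t=1$.

**Step 3: finding the largest remaining terms.** Compute $u_a=2^{2Pt}U_a^{(t)}$ and $v_a=2^{2Pt}V_a^{(t)}$. Write $\zeta_a=2^{2Pt}z_{a,j_{a,t}}$. By (3.6), each term $z_{a,j_{a,r}}$ with $r>t$ is at most $2\cdot2^{-2P(t+1)}$. With (3.8), this gives
$$|u_a-\zeta_a|\le3L\,2^{-2P},\qquad|v_a-j_{a,t}\zeta_a|\le3L^22^{-2P}.$$
Hence $|v_a-j_{a,t}u_a|\le6L^22^{-2P}\le2^{-P}$.

Moreover, $|\log\zeta_a|\le1/(2s)$ and $|u_a-\zeta_a|\le1/(8s)$. The logarithm is $3$-Lipschitz on $[\frac12,\infty)$, so $|\log u_a|\le1/s$. Thus (3.2) holds, and Lemma 3.3 returns $Q_t$ with error at most $2^{-P}$.

Put $P_1=8PL$. Lemma 3.1(b) with $A=88\cdot16^sL$ then gives a number $\tilde Q_t$ with
$$|\tilde Q_t-Q_t|\le2^{-11\cdot16^sP_1}.\tag{3.9}$$
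This refinement costs $\mathcal O(s)$ operations and is performed once for all $s$ lists. By (3.3), the whole step costs $\mathcal O(s+L\log L)=\mathcal O(s)$.

**Step 4: removing these terms.** For each $a$, consider two tables of period $K_a$. They send the residue $j\in\{1,\dots,L\}$ to $j/L$ and to $w_{a,j}/8$, respectively, and all other residues to $0$. Evaluate them at $\tilde Q_t$ by Lemma 3.2(b) with precision $P_1$, and multiply the results by $L$ and $8$. Write $j=j_{a,t}$. By (3.4) and (3.9), we obtain numbers $\hat\jmath$ and $\hat w$ with
$$|\hat\jmath|\le L,\qquad|\hat\jmath-j|\le L2^{-8PL},\qquad|\hat w-w_{a,j}|\le8\cdot2^{-8PL}.$$
Compute $\hat z=Z(\hat w,h_a)$, using the same $h_a$ as in Step 2. By (3.7),
$$|\hat z-z_{a,j}|\le8\cdot2^{-5PL}\le2^{-4PL},\qquad|\hat\jmath\hat z-jz_{a,j}|\le8L2^{-5PL}+L2^{-8PL}\le2^{-4PL}.$$
Therefore
$$U_a^{(t+1)}=U_a^{(t)}-\hat z,\qquad V_a^{(t+1)}=V_a^{(t)}-\hat\jmath\hat z$$
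satisfy (3.8) for $t+1$. This step costs $\mathcal O(1)$ operations for each $a$.

**Step 5: the output.** Let $E(y)=\sum_t2^{3s^2(t-1)}\tilde Q_t$. By (3.9),
$$|E(y)-\kappa(q)|\le L2^{3s^3}2^{-2P}\le2^{-P}.$$
Step 2 costs $\mathcal O(sL+\log\log P)$, and each of the $L$ rounds costs $\mathcal O(s)$. The bound on the length follows from (3.3). ∎

We turn to functions of $d$ variables. For $\mathbf k\in\{0,\dots,N-1\}^d$, let $\Omega_{\mathbf k}=\prod_i[k_i/N,(k_i+1)/N)$.

**Theorem 3.5.** *Let $N\ge16$ be an integer and $p\in[1,\infty)$. Let $g$ be constant on each $\Omega_{\mathbf k}$, with values in a closed interval $J$ of length $\Delta>0$. There is a ReLU-sine-$2^x$ network $\Phi$ with*
$$\|g-\Phi\|_{L^p}\le\Delta\,2^{-N^d},\qquad\mathcal S(\Phi)=\mathcal O\Big(d\log\log N+\frac{d\log N}{\log(d\log N)}\Big).$$

*Proof.* For a large constant $H$, compute
$$y_i=Nx_i-\tfrac14-\tfrac12\operatorname{clip}\big(-H\sin(2\pi Nx_i)\big).$$
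Call $\mathbf x\in\Omega_{\mathbf k}$ *good* if $\sin(2\pi Nx_i)\notin(-1/H,0)$ for all $i$. The measure of the remaining points tends to $0$ as $H\to\infty$. At a good point, the clipped term is $0$ if $Nx_i-k_i\le\frac12$ and is $1$ otherwise. So $|y_i-k_i|\le\frac14$. By Lemma 3.1(a), $\mathcal O(d\log\log N)$ operations reduce all these errors to $N^{-2}$.

Next we merge the coordinates along a binary tree, after appending zeros to make their number a power of two. At level $\ell$ we hold approximations, with error at most $N_\ell^{-2}$, of integers in $[0,N_\ell)$, where $N_\ell=N^{2^\ell}$. Replace each consecutive pair $y,y'$ by $y+N_\ell y'$. Its error is at most $2/N_\ell\le1/8$, and three iterations of $\psi$ reduce this to $(2/N_\ell)^8\le N_{\ell+1}^{-2}$. After $\mathcal O(d)$ operations we have a number $Y$ within $1/3$ of
$$q(\mathbf k)=\sum_iN^{i-1}k_i\in\{0,\dots,N^d-1\}.$$

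Apply Theorem 3.4 with $N^d$ in place of $N$. The labels lie in $[0,R]$, where $R\ge1$ and $\log R=\mathcal O(d^2\log^2N)$. Take $P=20RN^d$, so that $\log\log P=\mathcal O(\log(d\log N))$. The circuit $E$ then has length $\mathcal O(d\log N/\log(d\log N))$.

Lemma 3.2(a) with precision $N^d$, followed by an affine map, gives a circuit $F:\mathbb R\to J$ of length $\mathcal O(1)$ such that
$$\big|F(y)-g|_{\Omega_{\mathbf k}}\big|\le\tfrac12\Delta2^{-N^d}\quad\text{whenever }|y-\kappa(q(\mathbf k))|\le2^{-P}.$$
Thus $F(E(Y))$ differs from $g$ by at most $\frac12\Delta2^{-N^d}$ at good points, and by at most $\Delta$ elsewhere. Take $H$ large and apply Lemma 2.3. ∎

For uniform approximation we must also treat the boundaries of the cubes. We use the following classical result. A *comparator* acts on two prescribed positions of a list, and puts the smaller entry in the first position and the larger in the second.

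**Proposition 3.6** (Ajtai, Komlós and Szemerédi [1])**.** *For each $d$ there is a fixed sequence of $\mathcal O(d\log d)$ comparators that sorts every list of $d$ real numbers.*

**Theorem 3.7.** *Let $N\ge16$ be an integer and $f\in C([0,1]^d)$. There is a ReLU-sine-$2^x$ network $\Phi$ with*
$$\|f-\Phi\|_{L^\infty}\le2\,\omega_f\Big(\frac{\sqrt d}N\Big),\qquad\mathcal S(\Phi)=\mathcal O\Big(d\log d+\frac{d\log N}{\log\log N}\Big).$$

*Proof.* Put $\omega=\omega_f(\sqrt d/N)$. We may assume that $f$ is not constant, so $\omega>0$ by (2.1).

**Step 1: the table.** With $\kappa$ from Theorem 3.4, the map $\nu(k)=2\kappa(\lfloor k/2\rfloor)+(k\bmod2)$ is injective on $\{0,\dots,N\}$. Let $R=1+\max\nu$. Then $I(\mathbf k)=\sum_iR^{i-1}\nu(k_i)$ maps $\{0,\dots,N\}^d$ injectively into the integers of $[0,R^d]$.

Let $M=\log(2N)$. By Lemma 3.2(a) and (2.1), there is a circuit $F:\mathbb R\to[\min f,\max f]$ of length $\mathcal O(1)$ with
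$$|F(y)-f(\mathbf k/N)|\le\omega/4\quad\text{whenever }|y-I(\mathbf k)|\le2^{-20R^dM}.\tag{3.10}$$
Take $E$ from Theorem 3.4 with $P=20R^dM+\log(2dR^d)$. Since $\log P=\mathcal O(d\log^2N)$, the length of $E$ is $\mathcal O(\log d+\log N/\log\log N)$.

**Step 2: two labels for each coordinate.** For each $i$ compute
$$t_i=\operatorname{clip}\big(\tfrac12-\cos(\pi Nx_i)\big),\quad A_i=2R^{i-1}E\Big(\frac{Nx_i}2\Big),\quad B_i=R^{i-1}\Big(2E\Big(\frac{Nx_i-1}2\Big)+1\Big).$$
These numbers have two properties.

- If $t_i<1$, then $Nx_i$ is within $2/3$ of an even $k_i\in\{0,\dots,N\}$, and $|A_i-R^{i-1}\nu(k_i)|\le2R^d2^{-P}$.
- If $t_i>0$, then $Nx_i$ is within $2/3$ of an odd $k_i\in\{0,\dots,N\}$, and $|B_i-R^{i-1}\nu(k_i)|\le2R^d2^{-P}$.

**Step 3: sorting.** Let $\tau=1/(4(d+1)N)$. We sort the triples $(t_i,A_i,B_i)$ by their keys $t_i$, using Proposition 3.6 and a continuous comparator. Given $(t,A,B)$ and $(t',A',B')$, put $\theta=\operatorname{clip}\big(\frac12+\frac{t-t'}{2\tau}\big)$ and return
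$$\big(\min\{t,t'\},\ (1-\theta)A+\theta A',\ (1-\theta)B+\theta B'\big),$$
$$\big(\max\{t,t'\},\ \theta A+(1-\theta)A',\ \theta B+(1-\theta)B'\big).$$
This costs $\mathcal O(1)$ operations. Denote the final triples by $(t_l^*,A_l^*,B_l^*)$, and set $t_0^*=0$ and $t_{d+1}^*=1$. Using partial sums, compute in $\mathcal O(d)$ operations
$$\gamma_r=t_{r+1}^*-t_r^*,\qquad Y_r=\sum_{l\le r}A_l^*+\sum_{l>r}B_l^*,\qquad\Psi(\mathbf x)=\sum_{r=0}^d\gamma_rF(Y_r).$$
The $\gamma_r$ are nonnegative and sum to $1$.

**Step 4: the error.** Fix $r$ with $\gamma_r\ge\tau$. Call a key *low* if it is at most $t_r^*$, and *high* if it is at least $t_{r+1}^*$. Every key is of exactly one type.

A comparator acting on keys of different types has $\theta\in\{0,1\}$ and moves whole triples. A comparator acting on keys of the same type preserves $A+A'$ and $B+B'$. In both cases, the sum of the $A$'s over low keys and the sum of the $B$'s over high keys are unchanged. Hence
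$$Y_r=\sum_{t_i\text{ low}}A_i+\sum_{t_i\text{ high}}B_i.$$
Low keys are less than $1$ and high keys are positive. By Step 2, there is $\mathbf k\in\{0,\dots,N\}^d$ with $\|N\mathbf x-\mathbf k\|_\infty\le2/3$ and
$$|Y_r-I(\mathbf k)|\le2dR^d2^{-P}=2^{-20R^dM}.$$
By (3.10), $|F(Y_r)-f(\mathbf x)|\le5\omega/4$.

The indices with $\gamma_r<\tau$ have total weight at most $(d+1)\tau$. By (2.1), they contribute at most $(d+1)\tau N\omega=\omega/4$ to the error. So $\|f-\Psi\|_{L^\infty}\le3\omega/2$.

The circuit $\Psi$ consists of $2d$ copies of $E$ and $\mathcal O(d+d\log d)$ further operations. Lemma 2.3 with tolerance $\omega/2$ completes the proof. ∎

We now specialize to the Hölder class.

**Corollary 3.8.** *Let $f\in\mathcal H^\alpha_\mu([0,1]^d)$. For every integer $k\ge\max\{3,\log d\}$ there is a ReLU-sine-$2^x$ network with*
$$\mathcal S(\Phi)=\mathcal O(dk),\qquad\|f-\Phi\|_{L^\infty}\le2\mu d^{\alpha/2}k^{-\alpha k}.$$
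*For $0<\epsilon\le1/16$, uniform error $\epsilon$ is reached with size*
$$\mathcal O\Big(d\log d+\frac{d\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big),$$
*where the constant depends only on $\alpha$ and $\mu$.*

*Proof.* Apply Theorem 3.7 with $N=k^k$ for the first statement, and with $N=\max\{16,\lceil\sqrt d\,(2\mu/\epsilon)^{1/\alpha}\rceil\}$ for the second. ∎

**Corollary 3.9.** *Let $f\in\mathcal H^\alpha_\mu([0,1]^d)$, $p\in[1,\infty)$ and $0<\epsilon\le1/16$. There is a ReLU-sine-$2^x$ network with $\|f-\Phi\|_{L^p}\le\epsilon$ and*
$$\mathcal S(\Phi)=\mathcal O\Big(d\log\log\frac1\epsilon+\frac{d\log(1/\epsilon)}{\log(d\log(1/\epsilon))}\Big),$$
*where the constant depends only on $\alpha$, $\mu$ and $p$.*

*Proof.* We use concentration of measure on the cube [8, Chapter 2]: if $\varphi$ is $1$-Lipschitz on $[0,1]^d$ for the Euclidean norm and has median $m$, then $\{|\varphi-m|>r\}$ has measure at most $2e^{-\pi r^2}$. In particular, $\|\varphi-m\|_{L^p}=\mathcal O(\sqrt p)$.

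Let
$$f_N(\mathbf x)=\min_{\mathbf y\in[0,1]^d}\big(f(\mathbf y)+\mu N^{1-\alpha}\|\mathbf x-\mathbf y\|_2\big).$$
This function is $\mu N^{1-\alpha}$-Lipschitz, takes values in $[\min f,\max f]$, and satisfies
$$0\le f-f_N\le\mu\sup_{r\ge0}(r^\alpha-N^{1-\alpha}r)\le\mu N^{-\alpha}.$$
On each $\Omega_{\mathbf k}$, let $g$ be a median of $f_N$. Rescaling each cube to unit size gives $\|f_N-g\|_{L^p}=\mathcal O(\sqrt p\,\mu N^{-\alpha})$.

Theorem 3.5 with $\Delta=\mu\sqrt d$ approximates $g$ within $\mu\sqrt d\,2^{-N^d}\le\mu N^{-\alpha}$. The total error is at most $C\sqrt p\,\mu N^{-\alpha}$ for an absolute constant $C$. Take $N=\max\{16,\lceil(C\sqrt p\,\mu/\epsilon)^{1/\alpha}\rceil\}$, which does not depend on $d$. ∎

Table 1 compares these bounds with earlier ones.

**Table 1.** Networks reaching accuracy $\epsilon$ on the Hölder class.

| Paper | Activations | Norm | Size |
|---|---|---|---|
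| [13] | ReLU, sine | $L^\infty$ | $\mathcal O(\log^2\frac1\epsilon)$ for fixed $d$ |
| [7] | ReLU, sine, $2^x$ | $L^\infty$ | width $\mathcal O(3^dd\log\frac d\epsilon)$, depth $2d+6$ |
| [7] | ReLU, sine, $2^x$ | $L^p$ | $\mathcal O(d\log\frac d\epsilon)$, depth $6$ |
| [14, 16] | ReLU, sine | $L^p$ | $\mathcal O(d\log\frac d\epsilon)$ neurons |
| Corollary 3.8 | sine, $2^x$ | $L^\infty$ | $\mathcal O\big(d\log d+\frac{d\log(1/\epsilon)}{\log\log(1/\epsilon)}\big)$ |
| Corollary 3.9 | sine, $2^x$ | $L^p$ | $\mathcal O\big(d\log\log\frac1\epsilon+\frac{d\log(1/\epsilon)}{\log(d\log(1/\epsilon))}\big)$ |

**Remark 3.1.** By Lemma 2.3, all our networks can be built without ReLU, and they are then real analytic. When $\epsilon$ is a fixed negative power of $d$, Corollary 3.9 gives size $\mathcal O(d\log\log d)$, compared with $\mathcal O(d\log d)$ in [7].

**Remark 3.2.** Our networks have growing depth and use skip connections. Rewriting them in the strictly layered form of [7] requires extra neurons that copy values forward, and we claim no sublogarithmic bound when those are counted. The weights are also far too large for floating-point arithmetic. The results concern expressive power only.

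## 4. Lower bounds

The first bound explains why the labels in Theorem 3.4 have to be inexact. It holds for every depth and allows skip connections, so those two features alone cannot produce our improvement.

**Proposition 4.1.** *Let $\Phi$ be a network with $r$ ReLU neurons and any number of sine and $2^x$ neurons. At most $2^r$ level sets of $\Phi$ have positive measure. Consequently:*

*(a) If $\Phi$ equals a different constant on a subset of positive measure of each $\Omega_{\mathbf k}$, then $r\ge d\log N$.*

*(b) If $\Phi$ takes finitely many values on a subset of $[0,1]^d$ of measure at least $1/2$, then $f(\mathbf x)=\mu x_1\in\mathcal H^\alpha_\mu([0,1]^d)$ satisfies $\|f-\Phi\|_{L^p}\ge\mu2^{-r-5}$ for all $p\in[1,\infty]$.*

*Proof.* Replace each ReLU by either the identity or zero. This gives at most $2^r$ real analytic functions on $\mathbb R^d$, and at every point $\Phi$ agrees with one of them. If $\Phi=c$ on a set of positive measure, then one of these functions equals $c$ on a set of positive measure, and hence everywhere. This proves the first statement and (a).

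In (b), up to a null set, $\Phi$ takes at most $2^r$ values on the given set. The points where $\mu x_1$ is within $\mu2^{-r-3}$ of one of these values have measure at most $1/4$. So the error exceeds $\mu2^{-r-3}$ on a set of measure at least $1/4$. ∎

The network of [7] computes exact labels with $2d\lceil\log N\rceil$ ReLU neurons. By (a), this is optimal for exact labels up to a constant factor.

The second bound shows that Corollary 3.9 has the optimal order in $d$ for every fixed $\epsilon\le\min\{1/16,\mu/200\}$.

**Proposition 4.2.** *There is $f\in\mathcal H^\alpha_\mu([0,1]^d)$ such that $\|f-\Phi\|_{L^p}>\mu/200$ for all $p\in[1,\infty]$ and all networks with $\mathcal S(\Phi)\le d/2$.*

*Proof.* It suffices to treat $p=1$. Let $g(\mathbf x)=\frac\mu2\exp\big(\mathrm i\sum_jx_j/\sqrt d\big)$. Since $|g(\mathbf x)-g(\mathbf y)|\le\mu\min\{1,\|\mathbf x-\mathbf y\|_2\}$, its real and imaginary parts belong to $\mathcal H^\alpha_\mu([0,1]^d)$.

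Suppose both parts are approximated within $\mu/200$ by networks of size at most $d/2$. Each network reads at most $d/2$ inputs. As $g$ is symmetric, we may assume that both ignore the first $\lceil d/2\rceil$ coordinates. Let $\mathbf x$ be uniform on the cube, and obtain $\mathbf x'$ by resampling these coordinates. The triangle inequality gives $\mathbb E|g(\mathbf x)-g(\mathbf x')|\le\mu/50$.

On the other hand, put $\theta=1/(2\sqrt d)$. Using $0<\sin\theta/\theta\le e^{-\theta^2/6}$,
$$\mathbb E|g(\mathbf x)-g(\mathbf x')|\ge\frac1\mu\mathbb E|g(\mathbf x)-g(\mathbf x')|^2=\frac\mu2\Big(1-\Big(\frac{\sin\theta}\theta\Big)^{2\lceil d/2\rceil}\Big)\ge\frac\mu2\big(1-e^{-1/24}\big)>\frac\mu{50}.$$
This is a contradiction. ∎

## 5. Conclusion

We have shown that ReLU-sine-$2^x$ networks approximate Hölder functions at a superexponential rate in their size. Logarithmic size is necessary for exact cell labels, but it is not necessary for approximation. In $L^p$ with $p<\infty$, the optimal size at a fixed small accuracy is $\Theta(d)$.

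Two questions remain open. First, we have no matching lower bound in $\epsilon$, so we do not know whether $\log(1/\epsilon)/\log\log(1/\epsilon)$ is the true order in fixed dimension. Second, our construction uses both the exponential activation and a growing number of rounds. It would be interesting to know whether logarithmic size is necessary for ReLU-sine networks, or for networks of bounded depth.

## References

[1] M. Ajtai, J. Komlós and E. Szemerédi, *Sorting in $c\log n$ parallel steps*, Combinatorica 3 (1983), 1–19.

[2] M. Anthony and P. L. Bartlett, *Neural Network Learning: Theoretical Foundations*, Cambridge University Press, 1999.

[3] Z. Cheng, L.-L. Wang and Z. Wang, *Arbitrary-accuracy neural approximation with optimal neuron count and optimal bit complexity*, arXiv:2609.35628, 2026.

[4] F.-L. Fan, Z.-Y. Li, C.-Y. Wang and J.-J. Wang, *On explicit super-expressive approximation for neural networks*, arXiv:2607.06781, 2026.

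[5] H. Freudenthal, *Simplizialzerlegungen von beschränkter Flachheit*, Ann. of Math. 43 (1942), 580–582.

[6] D. S. Graça, M. L. Campagnolo and J. Buescu, *Computability with polynomial differential equations*, Adv. in Appl. Math. 40 (2008), 330–349.

[7] Y. Jiao, Y. Lai, X. Lu, F. Wang, J. Z. Yang and Y. Yang, *Deep neural networks with ReLU-sine-exponential activations break curse of dimensionality in approximation on Hölder class*, arXiv:2103.00542, 2021.

[8] M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, 2001.

[9] P. L. Montgomery, *Speeding the Pollard and elliptic curve methods of factorization*, Math. Comp. 48 (1987), 243–264.

[10] Z. Shen, H. Yang and S. Zhang, *Neural network approximation: three hidden layers are enough*, arXiv:2010.14075, 2020.

[11] D. Yarotsky, *Error bounds for approximations with deep ReLU networks*, Neural Networks 94 (2017), 103–114.

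[12] D. Yarotsky, *Elementary superexpressive activations*, ICML 2021, arXiv:2102.10911.

[13] D. Yarotsky and A. Zhevnerchuk, *The phase diagram of approximation rates for deep neural networks*, NeurIPS 2020, arXiv:1906.09477.

[14] S. Zhang, Z. Shen and Y. Xu, *Layer-wise geometric approximation rates for deep networks*, arXiv:2604.20219, 2026.

[15] S. Zhang, Z. Shen and H. Yang, *Deep network approximation: achieving arbitrary accuracy with fixed number of neurons*, J. Mach. Learn. Res. 23 (2022).

[16] S. Zhang, H. Zhao, Y. Zhong and H. Zhou, *Fourier multi-component and multi-layer neural networks: unlocking high-frequency potential*, arXiv:2502.18959, 2025.
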